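# NAIVE P-SPLINE ESTIMATORS OF DERIVATIVES CAN MISS OPTIMAL RATES: A SHARP LOWER BOUND FOR QUANTILE KNOTS

Claude

*Autonomous unpublished manuscript*

*Abstract:* This paper gives lower bounds for derivative estimates obtained by differentiating a penalized spline. Take a random design with a smooth positive density and $K$ knots at sample quantiles, where $n^{1/(2m+1)}\lesssim K=o(n/\log n)$. With extrapolated exterior knots and the usual smoothing parameter, the P-spline with an $m$th order penalty estimates $f\in\mathcal C^m$ at the optimal rate. Its $r$th derivative, $1\le r<m$, has an additional squared error of exact order $K^{2r-1}/n$ unless $f$ is constant, and we find the constant in this term. When the term dominates and the errors are sub-Gaussian, no data-driven choice from a prespecified family of penalties of subexponential size lowers that constant while estimating $f$ and $f'$ to within $o(1/\sqrt{\log n})$. Deterministic examples show that the factor $K^{2r}$ in the upper bound of Antwi Boasiako and Staudenmayer (2022) cannot be removed under their assumptions.

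## 1. Introduction

Suppose that we observe

$$y_i=f(x_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

where $x_i\in[0,1]$ and the errors are iid, independent of the design, with mean zero and variance $\sigma^2\in(0,\infty)$. A common way to estimate $f^{(r)}$ is to fit a penalized spline tuned for $f$ and differentiate it. Antwi Boasiako and Staudenmayer (2022), hereafter AS, call this estimator *naive*, and they bound its risk by extending the analysis of Xiao (2019).

For $f\in\mathcal C^m$, a penalty of order $m$, a smoothing parameter $\lambda\asymp n^{-2m/(2m+1)}$ and $K\gtrsim n^{1/(2m+1)}$ knots, their bound on the mean integrated squared error is

$$O\big(K^{2r}n^{-2m/(2m+1)}\big).\tag{1.2}$$

This equals the optimal order $n^{-2(m-r)/(2m+1)}$ of Stone (1982) only when $K\asymp n^{1/(2m+1)}$. Their Remark 1b asserts the optimal order for larger $K$ as well. We ask whether (1.2) can be improved to support that assertion.

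Results for related estimators suggest that it can. One amount of smoothing serves a function and its derivatives for regression splines (Zhou and Wolfe, 2000) and, up to a logarithm, for kernel ridge regression (Liu and Li, 2023). However, the P-spline penalty of Eilers and Marx (1996) acts on coefficients, while differentiation also involves the knots. The equivalent kernel theory of P-splines assumes equal spacing (Wang, Shen and Ruppert, 2011; Xiao et al., 2012), whereas penalized spline knots are often put at sample quantiles (Ruppert, Wand and Carroll, 2003).

The mismatch between difference penalties and unequal spacing is known (Wand and Ormerod, 2008; Eilers and Marx, 2010). The closest work is Li and Cao (2022), who demonstrate it through examples and the fit at $\lambda=\infty$, and propose a penalty built from the knots. We are not aware of earlier rates or lower bounds for this effect.

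We show that small irregularities in the knots can leave the rate for $f$ intact and determine the rate for its derivatives. For sample quantiles of a smooth positive density $g$, their contribution to the squared error is

$$c_{q,r}\,\frac{K^{2r-1}}{n}\int_0^1 f'(x)^2g(x)^{2r-2}\,dx,$$

with an explicit constant $c_{q,r}$. Our main lower bound, Theorem 3, shows that this cost is not special to difference penalties. Under sub-Gaussian errors and growth conditions on $K$, it applies to any penalty matrix fixed before the knots are seen and any choice of smoothing parameter, provided the fit estimates $f$ and $f'$ to within $o(1/\sqrt{\log n})$.

Section 2 defines the estimators and Section 3 states the results. Section 4 gives deterministic examples, including ones that attain (1.2), and Section 5 concludes. The proofs and technical lemmas are in the appendix.

## 2. Penalized Splines & Unequally Spaced Knots

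### 2.1 Splines

Fix an order $q\ge2$ and knots $0=t_0<\dots<t_K=1$, with $q-1$ exterior knots on each side. Let $B_{j,k}$, $1-k\le j\le K-1$, be the B-spline of order $k$ supported on $[t_j,t_{j+k}]$. For a vector $a$ of length $N=K+q-1$, write $s_a=\sum_ja_jB_{j,q}$.

Let $\Delta a_j=a_j-a_{j-1}$ and $\partial=K\Delta$. The differentiation formula (de Boor, 1978) gives, for $r<q$,

$$s_a^{(r)}=\sum_j(Da)_jB_{j,q-r},\qquad D=h_r^{-1}\partial\cdots h_1^{-1}\partial,\qquad h_{l,j}=\frac{K(t_{j+q-l}-t_j)}{q-l},\tag{2.1}$$

where $h_l^{-1}$ acts by coordinatewise multiplication.

Suppose that the spacings in $[0,1]$ are of exact order $1/K$ and the exterior knots are within $O(1/K)$ of $[0,1]$. On each knot interval, the active B-splines then form a uniformly well conditioned polynomial basis. Therefore

$$\int_0^1\Big(\sum_ja_jB_{j,k}\Big)^2\asymp K^{-1}\sum_ja_j^2,\tag{2.2}$$

and likewise for every $L_s$ norm.

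The *quantile knots* are the order statistics $t_j=x_{(i_j)}$, $0<j<K$, where $i_j=\lfloor j(n+1)/K\rfloor$. We say that the exterior knots are *extrapolated to order $p$* if they are obtained by setting $\Delta^pt=0$ at both ends. For $p=2$, this repeats the first and last spacings.

### 2.2 Penalized Splines & the Naive Estimator

Let $\mathbf B=(B_{j,q}(x_i))$ be the $n\times N$ basis matrix and $G=\mathbf B^T\mathbf B/n$. A positive semi-definite penalty $P$ gives

$$\hat a=(G+P)^{-1}\mathbf B^Ty/n,\qquad \hat f=s_{\hat a}.\tag{2.3}$$

The naive estimator of $f^{(r)}$ is $\hat f^{(r)}$. The P-spline has $P=\lambda P_m$, where

$$a^TP_ma=K^{2m-1}\sum_j(\Delta^ma_j)^2.$$

This is the scaling in Assumption 5 of AS.

## 3. Main Results

### 3.1 Notation

For functions, $\|\cdot\|$ is the $L_2[0,1]$ norm. For matrices, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the operator and Frobenius norms. For a finite sequence $v$, put

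$$|v|_k^2=K^{-1}\sum_j(\partial^kv)_j^2,\qquad [v]_k=\sum_{i=0}^k|v|_i,\qquad \|v\|_\infty=\max_j|v_j|,$$

and let $\bar v_j=(v_{j+1}+\dots+v_{j+q-1})/(q-1)$. Thus $a^TP_ma=|a|_m^2$.

The risk given the design is

$$R_r=E\big(\|\hat f^{(r)}-f^{(r)}\|^2\mid x_1,\dots,x_n\big).$$

We write $d=n^{1/(2m+1)}$, so that the optimal order of $R_r^{1/2}$ is $d^{r-m}$, and $J=(K^{2r-1}/n)^{1/2}$. Constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ do not depend on $n$.

### 3.2 Assumptions

Throughout, $1\le r<p\le q$ are integers, $f\in\mathcal C^p[0,1]$, and $K\to\infty$. Theorem 1 uses the first two assumptions below. Theorems 2 and 3 use the third.

1. All knots have the form $t_j=t_j^0+e_j$, where $t_j^0=\tau(j/K)$. The fixed map $\tau$ is $\mathcal C^p$ on a neighborhood of $[0,1]$, with $\tau'>0$, $\tau(0)=0$ and $\tau(1)=1$. Moreover, $\delta:=\|e\|_\infty+\|\partial e\|_\infty\to0$.

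2. The eigenvalues of $KG$ lie between two positive constants.

3. The $x_i$ are iid with a positive density $g\in\mathcal C^{p-1}[0,1]$, the interior knots are the quantile knots, and $K\log n=o(n)$.

Assumption 1 implies the two conditions of AS on knot spacings. Given Assumption 1, their design condition $\sup|Q_n-Q|=o(1/K)$ implies Assumption 2. Here $Q_n$ is the empirical distribution function and $Q$ has a positive continuous density. Indeed, for every spline $s$,

$$\Big|\int s^2\,d(Q_n-Q)\Big|\le2\sup|Q_n-Q|\,\|s\|\,\|s'\|=o(\|s\|^2).$$

The first result identifies the error caused by the knots. Define

$$z_j=f'(t_j^0)\,\tau'(j/K)^{-r}(\partial^r\bar e)_j,\qquad Z=\sum_jz_jB_{j,q-r},$$

where $f$ is extended in a $\mathcal C^p$ way beyond $[0,1]$.

**Theorem 1.** *Let $p=m$ and let Assumptions 1 and 2 hold. Suppose that $K\gtrsim d$ and $|e|_0=O(d^{-m})$. The P-spline with $\lambda\asymp d^{-2m}$ satisfies $R_0=O(d^{-2m})$ and, given the design,*

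$$\big(E\|\hat f^{(r)}-f^{(r)}+Z\|^2\big)^{1/2}\lesssim d^{r-m}+(\delta+d^{-1/2})|e|_r.\tag{3.1}$$

*In particular, if $|e|_r=O(|\bar e|_r)$, then $R_r=O(d^{2r-2m})$ for every $f\in\mathcal C^m$ if and only if $|e|_r=O(d^{r-m})$.*

Let $\phi_k$ be the cardinal B-spline of order $k$, supported on $[0,k]$. Set

$$c_{q,r}=\int_{\mathbb R}\Big\{\frac1{q-1}\sum_{l=0}^{q-2}\phi_{q-1}^{(r-1)}(u-l)\Big\}^2du,\qquad C_r(f)=c_{q,r}\int_0^1(f')^2g^{2r-2}.$$

The constant $c_{q,r}$ is positive. For cubic splines, $c_{4,1}=38/135$ and $c_{4,2}=4/27$.

**Theorem 2.** *Let $p=m$ and let Assumption 3 hold, with $K\gtrsim d$ and exterior knots extrapolated to order $m$. The P-spline with $\lambda\asymp d^{-2m}$ satisfies $R_0=O_P(n^{-2m/(2m+1)})$ and*

$$R_r^{1/2}=\big\{C_r(f)^{1/2}+o_P(1)\big\}\Big(\frac{K^{2r-1}}n\Big)^{1/2}+O_P\big(n^{-(m-r)/(2m+1)}\big).$$

*For every nonconstant $f$, the optimal order $R_r=O_P(n^{-2(m-r)/(2m+1)})$ therefore holds if and only if*

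$$K=O\Big(n^{\frac{2r+1}{(2r-1)(2m+1)}}\Big),\tag{3.2}$$

*and $R_r\to0$ in probability if and only if $K^{2r-1}=o(n)$.*

We next allow other penalties and data-driven tuning. Call a nonrandom family $\mathcal P_n$ of positive semi-definite $N\times N$ matrices *subexponential* if the set $\{(I+P)^{-1}:P\in\mathcal P_n\}$ contains an $n^{-3}$-net, in operator norm, with $\exp\{o(K)\}$ elements. The matrices need not be banded, and the family may depend on $f$, $g$ and $\sigma$.

**Theorem 3.** *Let Assumption 3 hold, let $K^{2p-1}/n\to\infty$, and let the errors be sub-Gaussian. The exterior knots may be any functions of the design within $C/K$ of $[0,1]$, including repeated boundary knots. Let $\mathcal P_n$ be subexponential, $\omega_n=o(1/\sqrt{\log n})$ and $\eta>0$. With probability tending to one, every $P\in\mathcal P_n$ whose fit satisfies*

$$\|\hat f-f\|+\|\hat f'-f'\|\le\omega_n\tag{3.3}$$

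*also satisfies*

$$\|\hat f^{(r)}-f^{(r)}\|^2\ge\{C_r(f)-\eta\}\frac{K^{2r-1}}n.$$

### 3.3 Remarks

**Remark 1** (Tuning methods covered). For any nonrandom $P_0$, the family $\{\lambda P_0:\lambda\ge0\}$ is subexponential under the conditions of Theorem 3. The matrices $(I+\lambda P_0)^{-1}$ decrease with $\lambda$ and have trace in $[0,N]$, so $Nn^3+1$ of them form a net. Since the conclusion holds simultaneously over the family, it covers GCV, REML and an oracle choice of $\lambda$, whenever the chosen fit satisfies (3.3).

The same is true for penalties $\sum_l\lambda_lP^{(l)}$ with $o(K/\log n)$ nonrandom components and $\lambda_l\in\{0\}\cup[e^{-n},e^n]$. To obtain a net, round each positive $\lambda_l$ to a geometric grid with ratio $1+n^{-3}$.

**Remark 2** (Sharpness). Suppose that $K$ is of larger order than (3.2). By the proofs of Theorems 1 and 2, the P-spline of Theorem 2 satisfies (3.3) for a suitable $\omega_n$, with probability tending to one, and has loss $\{C_r(f)+o_P(1)\}J^2$. It thus attains the constant in Theorem 3.

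Some condition like (3.3) is needed, since the fit $\hat f=0$ estimates the second derivative of a straight line perfectly. For $r=1$, the requirement on $\hat f'$ can be dropped, because $J\sqrt{\log n}\to0$.

**Remark 3** (Size of the thresholds). The simulations of AS use a second order penalty and the benchmark rates for $p=4$. Take cubic splines, quantile knots and a nonconstant $f$ in the setting of Theorem 3. No fit satisfying (3.3) reaches the benchmark for $f'$ if $K/n^{1/3}\to\infty$, or for $f''$ if $K/n^{5/27}\to\infty$. No such fit is consistent for $f''$ if $K\gtrsim n^{1/3}$.

**Remark 4** (Penalties that use the knots). For $m<q$, the penalty $\lambda\|s^{(m)}\|^2$ depends on the realized knots and avoids the loss, by a standard argument. In the setting of Theorem 2, the first step of the proof of Theorem 1, with $\beta$ in place of $\beta^0$ and Poincaré's inequality in place of Lemma 1(d), gives

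$$E\big(\|\hat f-f\|^2+d^{-2m}\|\hat f^{(m)}\|^2\mid x_1,\dots,x_n\big)=O_P(d^{-2m}).$$

Sobolev interpolation then gives the optimal rate for all $r<m$. The spline space itself is therefore adequate.

## 4. Examples

In this section $x_i=i/n$, $K=o(n)$ and $p=m$. Each example satisfies the six assumptions listed by AS when $\lambda\asymp d^{-2m}$.

### 4.1 P-splines on nearly equal knots

Let $K/d\to\infty$ and $K=o(d^m)$. Start from equally spaced knots, and move every $q$th interior knot to the right by $d^{-m}$. Each displacement is a vanishing fraction of a spacing.

Away from the ends, $\bar e$ is periodic and nonconstant. Hence $\|Z\|\asymp|e|_r\asymp K^rd^{-m}$ for every nonconstant $f$. With $\lambda\asymp d^{-2m}$, Theorem 1 gives

$$R_0=O\big(n^{-2m/(2m+1)}\big),\qquad R_r\asymp K^{2r}n^{-2m/(2m+1)}.$$

So (1.2) is attained, and the conclusion of Remark 1b of AS fails.

Rounding knots to design points can also cause failure. Take $q=4$, $m=3$ and $t_j=\lfloor jn/K\rfloor/n$, along a sequence on which $n/K$ has fractional part $1/2$. Then $e_j=-1/(2n)$ for odd $j$ and $e_j=0$ for even $j$. If $K/\sqrt n\to\infty$, Theorem 1 gives the optimal rate for $f$, while $R_2\asymp K^4/n^2\to\infty$ for every nonconstant $f$.

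### 4.2 A banded penalty on equal knots

The proof of Lemma 4 of AS also uses that the penalty of a spline approximation to $f$ is bounded. This is not among their six listed assumptions, and it can fail in Section 4.1. Adding it does not allow (1.2) to be improved.

Let $\Delta_2a_j=a_j-a_{j-2}$ and define

$$a^T\tilde Pa=K^{2m-1}\sum_j(\Delta_2^ma_j)^2.$$

This matrix is banded and $a^T\tilde Pa\le4^m|a|_m^2$. On equal knots it therefore meets the additional condition, by Lemma 3. Its eigenvalues also grow at the usual rate, because it is an ordinary difference penalty on each of the even and odd subsequences.

**Theorem 4.** *Let $t_j=j/K$ and $P=\lambda\tilde P$. Uniformly in $0\le\lambda\le1$,*

$$\int_0^1\operatorname{Var}\hat f^{(r)}(x)\,dx\asymp\frac{K^{2r}\min(K,\lambda^{-1/(2m)})}n.$$

*If $K\gtrsim d$ and $\lambda\asymp d^{-2m}$, then $R_0=O(d^{-2m})$ and $R_r\asymp K^{2r}d^{-2m}$ for every $f\in\mathcal C^m$.*

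The displayed order is exactly the variance term $K_e/n$ in Theorem 1 of AS.

## 5. Conclusion

Under the assumptions of AS, an optimal estimate of $f$ need not have optimal derivatives, and their bound (1.2) is attained. With quantile knots from a smooth positive density, the P-spline of Theorem 2 has an optimal $r$th derivative for nonconstant $f$ exactly up to the threshold (3.2). Beyond it, under the conditions of Theorem 3, neither retuning nor choosing from a subexponential family of penalties improves the leading constant.

These are asymptotic statements about estimators of the form (2.3). They give a reason to build the penalty from the knots, as in Wand and Ormerod (2008) or Li and Cao (2022), when derivatives are of interest.

## Appendix

A superscript $0$ denotes an object computed from the reference knots $t^0$. Lemma 3 constructs coefficient vectors $\beta$ and $\beta^0$ that approximate $f$ on the knots $t$ and $t^0$. The spline $s_a$ always uses the actual knots. We put

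$$\varrho=\delta[e]_r+[e]_{r-1}+\|e\|_\infty,\qquad \kappa=(K/n)^{1/2},$$

so that $J=K^{r-1}\kappa$.

### A.1 Proofs of Theorems

#### Proof of Theorem 1

We first show that $v=\hat a-\beta^0$ is small and smooth. Let $\|\cdot\|_n$ be the empirical $L_2$ norm. The vector $E\hat a$ minimizes $\|f-s_a\|_n^2+\lambda|a|_m^2$. By Lemma 3 and Assumption 2, the value at $a=\beta^0$ is at most

$$C(K^{-2m}+|e|_0^2+\lambda)\lesssim d^{-2m}.$$

For $u=\hat a-E\hat a$, Lemma 1(d) gives

$$E\,u^T(G+\lambda P_m)u=\frac{\sigma^2}n\operatorname{tr}\{(G+\lambda P_m)^{-1}G\}\lesssim\frac1n\sum_k\frac1{1+\lambda k^{2m}}\lesssim\frac dn=d^{-2m}.$$

Together, these bounds give $R_0\lesssim d^{-2m}$ and

$$E\big(|v|_0^2+d^{-2m}|v|_m^2\big)\lesssim d^{-2m}.$$

Lemma 1(a) with $T=d$ now yields $E[v]_r^2\lesssim d^{2r-2m}$ and $E\|\partial v\|_\infty^2\lesssim d^{3-2m}\le d^{-1}$.

Write

$$\hat f-f=s_v-s_{\beta-\beta^0}+(s_\beta-f).$$

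By (2.1), (2.2) and Lemmas 2 and 3,

$$\|s_v^{(r)}\|\lesssim[v]_r+\|\partial v\|_\infty[e]_r,\qquad \|s^{(r)}_{\beta-\beta^0}-Z\|\lesssim\varrho,\qquad \|(s_\beta-f)^{(r)}\|\lesssim K^{r-m}.$$

Lemma 1(a) also gives $[e]_r\lesssim|e|_0+|e|_r$ and

$$[e]_{r-1}+\|e\|_\infty\lesssim d^r|e|_0+d^{-1/2}|e|_r.$$

This proves (3.1). Finally, $\|Z\|\lesssim|e|_r$ for every $f$, and $\|Z\|\asymp|\bar e|_r$ for $f(x)=x$. These two facts give the last assertion. ∎

#### Proof of Theorem 2

Let $\tau$ be the quantile function of $g$, extended to a neighborhood of $[0,1]$. By Lemma 4, $\delta=o_P(1)$, $|e|_0=O_P(d^{-m})$, and Assumption 2 holds with probability tending to one.

The constants in Theorem 1 depend on the design and the perturbation $e$ only through the constants in its hypotheses. We may therefore apply it conditionally, on events of probability arbitrarily close to one. This gives the bound for $R_0$. Since $|e|_r=O_P(J+K^{r-m})$, it also gives

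$$R_r^{1/2}=\|Z\|+o_P(J)+O_P(d^{r-m}).$$

Lemmas 2(c) and 4(c) show that $\|Z\|=\{C_r(f)^{1/2}+o_P(1)\}J+O_P(K^{r-m})$. The two equivalences follow by comparing $J$ with $d^{r-m}$ and with $1$. ∎

#### Proof of Theorem 3

The idea is that $\hat a$ is nearly a nonrandom affine function of the noise. Such a function cannot follow the random part of $\beta$.

We apply Lemma 4 to the knot sequence with the same interior knots and exterior knots extrapolated to order $p$. Changing the exterior knots affects only a bounded number of end entries of $\beta$ and end rows of $G$ and $D$. It does not change the spline space on $[0,1]$. By (2.2), Assumption 2 thus holds for the actual basis with probability tending to one, and we work on that event.

The condition $K^{2p-1}/n\to\infty$ gives

$$K^{-p}=o(n^{-1/2}),\qquad K^{1-p}=o(\kappa),\qquad K^{r-p}=o(J).$$

*Step 1: Reduction to a finite family.* Let $H=(G+P)^{-1}$ and $M=(I+P)^{-1}$, and define $H',M'$ from $P'$. Then

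$$H-H'=H(I+P)(M-M')(I+P')H'.$$

The matrix $H(I+P)=I+H(I-G)$ has norm $O(K)$, and $|\mathbf B^Ty/n|_0=O_P(1/K)$. If $\|M-M'\|_2\le n^{-3}$, the $l$th derivatives of the two fits therefore differ by $O_P(K^{l+1}n^{-3})$, uniformly in $P,P'$. This is $o_P(J)$ for $l=r$.

After replacing $\omega_n$ by $\omega_n+n^{-1/2}$, we may assume that $\mathcal P_n$ has $\exp\{o(K)\}$ elements. All remainders below are uniform over the members that satisfy (3.3). For these members,

$$|\hat a-\beta|_0+|\hat a-\beta|_1\lesssim\omega_n+K^{1-p}=o(1/\sqrt{\log n}).\tag{A.1}$$

*Step 2: The normal equations.* Let $G^0$ be the nonrandom matrix in Lemma 4, and put $H^0=(G^0+P)^{-1}$. Let $W=\sqrt{K/n}\,\mathbf B^T$, so that $WW^T=KG$, and let $\mathbf f=(f(x_i))_i$. Rearranging (2.3) gives

$$\hat a=H^0G^0\beta^0+(nK)^{-1/2}H^0(W\varepsilon+w),\tag{A.2}$$

where

$$w=\sqrt{nK}\,\big\{\mathbf B^T(\mathbf f-\mathbf B\beta)/n+G^0(\beta-\beta^0)+(G-G^0)(\beta-\hat a)\big\}.$$

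Let $\mathcal F$ be the span of the first and last $3q$ coordinate vectors. By Lemmas 3 and 4 and (A.1), the three terms of $w$, with these coordinates removed, have $|\cdot|_0$ norms

$$O\big((n/K^{2p+1})^{1/2}\big),\qquad O_P(K^{-1/2}),\qquad O_P(\sqrt{\log n})\,|\beta-\hat a|_0.$$

Hence $w$ is within $o_P(1)$ of $\mathcal F$.

*Step 3: The loss.* Let $\Gamma$ be $K$ times the Gram matrix of the $B^0_{j,q-r}$ in $L_2[t^0_{3q},t^0_{K-3q}]$. It has bounded norm, and its rows and columns vanish at all indices affected by the exterior knots. Restricting the loss to $[t_{3q},t_{K-3q}]$ and using Lemmas 2(c) and 3, we get

$$\|\hat f^{(r)}-f^{(r)}\|\ge\{1-o_P(1)\}\,|\Gamma^{1/2}D(\hat a-\beta)|_0-o(J).$$

By Lemma 2(a) and (A.1), replacing $D$ by $D^0$ changes the right side by at most

$$O_P\big(K^{r-1}\kappa\sqrt{\log n}\big)\,|\hat a-\beta|_1=o_P(J).$$

Take $X$ and $\tilde z$ from Lemma 4, and write $J^{-1}\Gamma^{1/2}\tilde z=LX$. The matrix $L$ is nonrandom with bounded norm, and $|LX|_0^2\to C_r(f)$ in probability. Equation (A.2) and Lemmas 3 and 4(c) give, in the norm $|\cdot|_0$,

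$$J^{-1}\Gamma^{1/2}D^0(\hat a-\beta)=b_P+A_P(W\varepsilon+w)-LX+o_P(1).$$

Here

$$b_P=J^{-1}\Gamma^{1/2}D^0(H^0G^0-I)\beta^0,\qquad A_P=J^{-1}(nK)^{-1/2}\Gamma^{1/2}D^0H^0$$

are nonrandom.

Apply Lemma 5 to each $P$. The total probability of failure is at most $\exp\{o(K)-cK\}\to0$. Thus, for each $\eta'>0$, with probability tending to one, every member that satisfies (3.3) has

$$J^{-1}\|\hat f^{(r)}-f^{(r)}\|\ge C_r(f)^{1/2}-\eta'.$$

This proves the theorem. ∎

#### Proof of Theorem 4

Put $H=(G+\lambda\tilde P)^{-1}$, $M=(I+\lambda K\tilde P)^{-1}$ and $H_1=KM$. Since $D=\partial^r$, (2.2) and Assumption 2 show that the integrated variance has order $\|\partial^rH\|_F^2/(nK^2)$.

In the identities

$$H=H_1\{I-(G-I/K)H\},\qquad H_1=H\{I+(G-I/K)H_1\},$$

the factors in braces have bounded norm. The integrated variance therefore has order $K^{2r}\|\Delta^rM\|_F^2/n$.

Let $\Delta_+a_j=a_j+a_{j-1}$. The matrix $\operatorname{diag}\{(-1)^j\}$ commutes with $\tilde P$, and hence with $M$. It follows that

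$$\|\Delta^rM\|_F=\|\Delta_+^rM\|_F.$$

The polynomials $(1-u)^r$ and $(1+u)^r$ are coprime, so their Sylvester matrix is invertible. Any $2r$ consecutive entries of $a$ are thus fixed linear functions of the corresponding entries of $\Delta^ra$ and $\Delta_+^ra$. Summing over windows gives

$$|a|_0^2\asymp|\Delta^ra|_0^2+|\Delta_+^ra|_0^2.$$

Apply this to the columns of $M$, and apply Lemma 1(d) to the even and odd subsequences. We obtain

$$\|\Delta^rM\|_F^2\asymp\|M\|_F^2\asymp\sum_{k\le N}(1+\lambda k^{2m})^{-2}\asymp\min(K,\lambda^{-1/(2m)}).$$

This proves the variance formula and the lower bound for $R_r$.

Since $\beta^T\tilde P\beta=O(1)$, the first step of the proof of Theorem 1 gives $R_0\lesssim d^{-2m}$. The inequality $\|s^{(r)}\|\lesssim K^r\|s\|$, applied to $s=\hat f-s_\beta$, gives the upper bound for $R_r$. ∎

### A.2 Technical Lemmas

The sequences below have length of order $K$. Products are coordinatewise, and their factors may be shifted by a bounded number of places. We often use $|v|_{k+1}\le2K|v|_k$.

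Parts (a)–(c) of the first lemma are discrete forms of the classical Gagliardo–Nirenberg and Moser inequalities.

**Lemma 1.**

(a) *For $0\le i<k$ and $T\ge1$,*
$$|v|_i+T^{-1/2}\|\partial^iv\|_\infty\lesssim T^i|v|_0+T^{i-k}|v|_k.$$

(b) *For sequences $v_1,\dots,v_s$ and $i_1+\dots+i_s\le k$,*
$$\Big|\prod_l\partial^{i_l}v_l\Big|_0\lesssim\sum_l[v_l]_k\prod_{l'\ne l}\|v_{l'}\|_\infty.$$

(c) *Let $v,v^0$ take values in a fixed compact convex set. If $F$ is $\mathcal C^k$ there, then $[F(v)]_k\lesssim1+[v]_k$. If $F$ is $\mathcal C^{k+1}$ and $[v^0]_k\lesssim1$, then $[F(v)-F(v^0)]_k\lesssim[v-v^0]_k$.*

(d) *The eigenvalues $\mu_1\le\dots\le\mu_N$ of $KP_m$ satisfy $1+\mu_k\asymp k^{2m}$.*

*Proof of Lemma 1.* Regard $v$ as the coefficient vector of a spline of order $k+1$ with equal spacing $1/K$. By (2.2), the $L_s$ norm of its $i$th derivative is equivalent to the normalized $\ell_s$ norm of $\partial^iv$. The interpolation inequalities on an interval (Nirenberg, 1959) then give (a), and also

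$$\|\partial^iv\|_{\ell_{2k/i}}\lesssim\|v\|_\infty^{1-i/k}[v]_k^{i/k},\qquad 0\le i\le k.$$

In (b) we may take $k=\sum i_l$, and the case $k=0$ is immediate. Otherwise, use the last display, Hölder's inequality and the weighted arithmetic–geometric mean inequality.

For (c), note that

$$\partial F(v)_j=\partial v_j\cdot\int_0^1\nabla F(v_{j-1}+\theta\Delta v_j)\,d\theta.$$

By induction, $\partial^iF(v)$ is a finite sum of bounded sequences times products of differences of $v$ of total order $i$. Part (b) gives the first claim.

For the second, write $F(v)-F(v^0)=(v-v^0)\cdot\tilde F(v,v^0)$ with $\tilde F\in\mathcal C^k$. The case $k=0$ is immediate. For $k\ge1$, use (b), the first claim, and $\|v-v^0\|_\infty\lesssim\min(1,[v-v^0]_k)$.

For (d), the $\mu_k$ are the eigenvalues of $|v|_m^2$ relative to $|v|_0^2$. Split the indices into $k\le cN$ nearly equal blocks. If the first $m$ entries of each block vanish, repeated summation gives $|v|_0\lesssim k^{-m}|v|_m$. Hence $\mu_{km+1}\gtrsim k^{2m}$.

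Sampling one smooth bump inside each block gives a $k$-dimensional space on which $|v|_m\lesssim k^m|v|_0$. Hence $\mu_k\lesssim k^{2m}$. Monotonicity and $\mu_N\le(2K)^{2m}$ cover the remaining indices. ∎

**Lemma 2.** *Under Assumption 1, the following hold.*

(a) *$|(D-D^0)v|_0\lesssim\delta[v]_r+\|\partial v\|_\infty[e]_r$, and also $|(D-D^0)v|_0\lesssim K^{r-1}\delta|v|_1$.*

(b) *$|D^0v-\tau'(\cdot/K)^{-r}\partial^rv|_0\lesssim[v]_{r-1}$.*

(c) *For a fixed Lipschitz weight, the weighted integrals of $B_{j,k}B_{j',k}$ and $B^0_{j,k}B^0_{j',k}$ over corresponding knot intervals differ by $O(\delta/K)$. In particular, splines with the same coefficients on the two knot sequences have $L_2$ norms within a factor $1+O(\delta)$ on corresponding unions of knot intervals.*

*Proof of Lemma 2.* The sequence $1/h_l^0$ has uniformly bounded $\partial$-differences up to order $p-1$. Put $u_l=1/h_l-1/h_l^0$. Then $\|u_l\|_\infty\lesssim\delta$, and $[u_l]_{r-1}\lesssim[e]_r$ by Lemma 1(c).

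Expand (2.1) by the Leibniz rule. Each term of $(D-D^0)v$ is a bounded sequence times a product of differences of $\partial v$ and of at least one $u_l$. The total order of these differences is at most $r-1$. Lemma 1(b) gives the first bound in (a). For the second, replace the factors $1/h_l$ one at a time, and bound each $\partial$ except the innermost by $2K$.

In $D^0v$, the coefficient of $\partial^rv$ is $\tau'(j/K)^{-r}+O(1/K)$. The other terms involve differences of $v$ of lower order, with bounded coefficients. This proves (b).

For (c), map a knot interval affinely onto $[0,1]$. The active B-splines become polynomials whose coefficients are smooth functions of the neighboring entries of $\partial t$. These entries and the position of the interval change by $O(\delta)$. The statement about norms follows from the stability of the basis on each interval. ∎

**Lemma 3.** *Let $\beta_j$ be the $j$th B-spline coefficient of the Taylor polynomial of $f$ of degree $p-1$ at $\bar t_j$. For knots as in (2.2),*

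$$\|(s_\beta-f)^{(i)}\|_\infty\lesssim K^{i-p},\qquad 0\le i\le p,$$

*with derivatives taken piecewise. Under Assumption 1, we also have*

$$|\beta^0|_p\lesssim1,\qquad \|\partial(\beta-\beta^0)\|_\infty\lesssim\delta,\qquad [\beta-\beta^0]_k\lesssim[e]_k\quad(0\le k\le r),$$

*and $|D^0(\beta-\beta^0)-z|_0\lesssim\varrho$.*

*Proof of Lemma 3.* By Marsden's identity (de Boor, 1978), the $j$th coefficient of $(x-\bar t_j)^l$ is the $l$th elementary symmetric mean of $t_{j+1}-\bar t_j,\dots,t_{j+q-1}-\bar t_j$. It vanishes for $l=1$. Therefore

$$\beta_j=f(\bar t_j)+\sum_{l=2}^{p-1}K^{-l}F_l(v_j),\qquad v_j=(\bar t_j,\partial t_{j+2},\dots,\partial t_{j+q-1}).\tag{A.3}$$

Here $F_l$ is $f^{(l)}$ of the first argument times a fixed polynomial in the others. In particular, $F_l\in\mathcal C^{p-l}$.

The map $f\mapsto s_\beta$ reproduces polynomials of degree below $p$. On a given knot interval, subtract from $f$ a Taylor polynomial at a point of that interval. By (A.3), the active coefficients of the remainder are $O(K^{-p})$. This proves the approximation bound.

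Lemma 1(c) gives $[f(\bar t^0)]_p\lesssim1$ and $K^{-l}[F_l(v^0)]_p\lesssim[F_l(v^0)]_{p-l}\lesssim1$. Hence $|\beta^0|_p\lesssim1$. Taking one difference in (A.3), and using that $f'$ and the $F_l$ are Lipschitz, gives $\|\partial(\beta-\beta^0)\|_\infty\lesssim\delta$.

For $k\le r$, Lemma 1(c) gives $[f(\bar t)-f(\bar t^0)]_k\lesssim[e]_k$ and

$$K^{-l}[F_l(v)-F_l(v^0)]_k\lesssim
\begin{cases}[e]_{k-l+1}\le[e]_{k-1},&l\le k,\\[2pt] K^{-1}[e]_1\lesssim|e|_0,&l>k.\end{cases}\tag{A.4}$$

This proves the bound on $[\beta-\beta^0]_k$.

Finally,

$$f(\bar t)-f(\bar t^0)-f'(\bar t^0)\bar e=\bar e\int_0^1\{f'(\bar t^0+\theta\bar e)-f'(\bar t^0)\}\,d\theta.$$

The integral has maximum norm $O(\|e\|_\infty)$ and $[\cdot]_r$ norm $O(1+[e]_r)$. Lemma 1(b) and (A.4) thus give

$$|\beta-\beta^0-f'(\bar t^0)\bar e|_r\lesssim\varrho.$$

By the Leibniz rule, $\partial^r\{f'(\bar t^0)\bar e\}$ differs from $f'(t^0)\partial^r\bar e$ by $O([e]_{r-1})$ in $|\cdot|_0$. Lemma 2(b) completes the proof. ∎

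**Lemma 4.** *Let Assumption 3 hold, with exterior knots extrapolated to order $p$. Let $\tau$ be the quantile function of $g$, and let $G^0=(\int_0^1B^0_{j,q}B^0_{j',q}\,g)_{j,j'}$.*

(a) *We have $\|e\|_\infty=O_P(n^{-1/2}+K^{-p})$ and $\delta=O_P(\kappa\sqrt{\log n}+K^{1-p})$. Also, $|e|_r=O_P(J+K^{r-p})$ and $\varrho=o_P(J)+O_P(K^{r-p})$.*

(b) *$K\|G-G^0\|_2=O_P(\kappa\sqrt{\log n}+K^{1-p})$.*

(c) *On an enlarged probability space, there are independent, uniformly sub-Gaussian variables $X_1,\dots,X_K$, with mean zero and variance one and independent of the errors, with the following property. Set $X_j=0$ for other $j$, and*
$$\tilde z_j=Jf'(t_j^0)\,\tau'(j/K)^{1-r}(\Delta^{r-1}\bar X)_j.$$
*Then $|z-\tilde z|_0=o_P(J)+O_P(K^{r-p})$, and*
$$J^{-2}\Big\|\sum_j\tilde z_jB^0_{j,q-r}\Big\|^2\to C_r(f)\quad\text{in probability.}$$
*The limit is unchanged if a bounded number of end intervals is omitted from the integral.*

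*Proof of Lemma 4.* Write $x_{(i)}=\tau(S_i/S_{n+1})$, where the $S_i$ are partial sums of independent standard exponential variables. Put

$$V_j=\frac{S_{i_j}}{S_{n+1}}-\frac jK,\qquad k_j=i_j-i_{j-1}=\frac nK+O(1),\qquad X_j^*=\frac{S_{i_j}-S_{i_{j-1}}-k_j}{\sqrt{k_j}}.$$

The $X_j^*$ are independent, with mean zero and variance one. Bernstein's inequality gives

$$\Pr(|X_j^*|>u)\le2\exp\{-c\min(u^2,u\sqrt{k_j})\}.$$

Since $n/(K\log n)\to\infty$, we have $\max_j|X_j^*|=O_P(\sqrt{\log n})$. Let $X_j$ be $X_j^*1\{|X_j^*|\le\sqrt{k_j}\}$, centered and scaled to variance one. These variables are uniformly sub-Gaussian, and $|X-X^*|_0=o_P(1)$.

We have $S_{n+1}/n=1+O_P(n^{-1/2})$ and $\|V\|_\infty=O_P(n^{-1/2})$. Uniformly in $1\le j\le K$,

$$\partial V_j=\kappa X_j^*\{1+o_P(1)\}+O_P(n^{-1/2}+K/n).$$

The last remainder is $o_P(\kappa)$. Since $e_j=\tau(j/K+V_j)-\tau(j/K)$ and $\tau\in\mathcal C^2$, it follows that, again uniformly,

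$$\partial e_j=\kappa\tau'(j/K)X_j^*+o_P(\kappa)(1+|X_j^*|).\tag{A.5}$$

At the ends, $\Delta^pe=-\Delta^pt^0=O(K^{-p})$. Each exterior $e_j$ is therefore a fixed linear combination of the nearest $p$ values with index in $[0,K]$, plus $O(K^{-p})$. Likewise, each exterior $\partial e_j$ is $O_P(\kappa)+O(K^{1-p})$.

These facts and $|e|_k\lesssim K^{k-1}|e|_1$, $k\ge1$, prove (a). They also show that

$$|\partial e-\kappa\tau'(\cdot/K)X|_0=o_P(\kappa)+O_P(K^{1-p}).$$

Averaging and taking $r-1$ further differences gives the bound on $z-\tilde z$.

For (b), let $Q$ be the distribution with density $g$. Bernstein's inequality and a union bound over endpoints on a grid of mesh $1/n$ give

$$\sup_I|(Q_n-Q)(I)|=O_P\big(\sqrt{\log n/(nK)}\big),$$

where $I$ ranges over intervals of length at most $C/K$. With probability tending to one, each product $B_{j,q}B_{j',q}$ is supported on such an interval, and it has bounded variation. Its integral against $Q_n-Q$ thus satisfies the same bound. Lemma 2(c) and the bounded bandwidth of $G-G^0$ prove (b).

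The squared norm in (c), divided by $J^2$, has the form $K^{-1}X^TAX$. The matrix $A$ is nonrandom and banded, with bounded entries, so the variance is $O(1/K)$.

To find the mean, note that the reference knots near $t_j^0$ have spacing $\tau'(j/K)\{1+O(1/K)\}/K$. In units of this spacing, the function multiplying $X_j$ is, up to a shift and an error $o(J)$,

$$Jf'(t_j^0)\,\tau'(j/K)^{1-r}\,\frac1{q-1}\sum_{l=0}^{q-2}\phi_{q-1}^{(r-1)}(\cdot-l).$$

Here we used that the $(r-1)$th backward difference of $\phi_{q-r}$ is $\phi_{q-1}^{(r-1)}$. The approximation is uniform apart from a bounded number of end indices. The mean is therefore a Riemann sum, up to $o(1)$, converging to

$$c_{q,r}\int_0^1f'(\tau(u))^2\,\tau'(u)^{3-2r}\,du=C_r(f).$$

This proves (c). ∎

**Lemma 5.** *Let $X$ and $\varepsilon$ each have independent, centered, uniformly sub-Gaussian coordinates, with variances $1$ and $\sigma^2$ respectively. Let $W$ be a random $N\times n$ matrix, with $(X,W)$ independent of $\varepsilon$. Let $L$ be a nonrandom matrix of bounded norm with $O(K)$ rows, and let $\mathcal F\subset\mathbb R^N$ be a nonrandom subspace of bounded dimension.*

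*For every $\eta>0$ there are $\gamma,c_\eta>0$ such that the following holds for all large $K$ and all nonrandom $b$ and $A$. On the event $cI\preceq WW^T\preceq CI$, except with probability at most $Ce^{-c_\eta K}$,*

$$|b+A(W\varepsilon+w)-LX|_0\ge|LX|_0-\eta$$

*for every $w$ within $|\cdot|_0$-distance $\gamma$ of $\mathcal F$.*

*Proof of Lemma 5.* We use two consequences of the Hanson–Wright inequality (Rudelson and Vershynin, 2013, Theorem 2.1 and Corollary 2.4). Let $\xi$ have independent, centered, uniformly sub-Gaussian coordinates of variance one. For a nonrandom matrix $U$, a nonrandom vector $y$ and $t>0$, in the Euclidean norm,

$$\Pr(|U\xi|>\|U\|_F+t)\le2e^{-ct^2/\|U\|_2^2},\tag{A.6}$$

$$\Pr\big(|U\xi-y|<\tfrac12\|U\|_F\big)\le2e^{-c\|U\|_F^2/\|U\|_2^2}.\tag{A.7}$$

Fix a small $\theta>0$. Each assertion below holds outside an event of probability exponentially small in $K$, uniformly in $b$ and $A$. By (A.6), $|LX|_0\le C_1$. Also, for any given nonrandom orthogonal projection $\Pi$ of rank at most $2\theta K$,

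$$|\Pi LX|_0\le C\sqrt\theta.\tag{A.8}$$

Project $b$, $A$ and $L$ onto the orthogonal complement of $A\mathcal F$. This cannot increase the left side of the claimed inequality. By (A.8), it lowers $|LX|_0$ by at most $C\sqrt\theta$. We may therefore assume that $|w|_0\le\gamma$. Let $\Lambda$ be a large constant, chosen below.

*Case I: $A$ has at least $\theta K$ singular values greater than $\Lambda$.* Let $\Pi$ and $\Pi'$ project onto the corresponding left and right singular vectors. There is a vector $y$ in the range of $\Pi'$, depending only on $X$, such that $Ay=\Pi(LX-b)$. Then

$$|b+A(W\varepsilon+w)-LX|_0\ge\Lambda\big(|\Pi'W\varepsilon-y|_0-\gamma\big).$$

Given $(X,W)$, we have $\|\Pi'W\|_F^2\ge c\theta K$. Inequality (A.7) gives $|\Pi'W\varepsilon-y|_0\ge c_1\sqrt\theta$. Choose $\Lambda=2C_1/(c_1\sqrt\theta)$ and $\gamma\le c_1\sqrt\theta/2$. The right side of the display is then at least $C_1\ge|LX|_0$.

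*Case II: $A$ has fewer than $\theta K$ singular values greater than $\Lambda$.* Let $\Pi_1$ project onto the orthogonal complement of $b$ and the corresponding left singular vectors. Then $\|\Pi_1A\|_2\le\Lambda$.

Put $u=\Pi_1LX$. By (A.8), $|u|_0\ge|LX|_0-C\sqrt\theta$, which is enough if $u=0$. Otherwise, projecting onto the direction of $u$ gives

$$|b+A(W\varepsilon+w)-LX|_0\ge|u|_0-\frac{|u^T\Pi_1AW\varepsilon|}{K|u|_0}-\Lambda\gamma.$$

Given $(X,W)$, the middle term is the absolute value of a centered sub-Gaussian variable with scale $O(\Lambda/\sqrt K)$. It is therefore at most $\sqrt\theta$. If also $\gamma\le\sqrt\theta/\Lambda$, the right side is at least $|LX|_0-C\sqrt\theta$.

Choosing $\theta$ small in terms of $\eta$ completes the proof. ∎
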